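# Median Partitions: The Exponential Complexity of Submodular Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—If a measure for comparing partitions is submodular in each of its arguments, then its consensus functions are submodular too. Correa-Morris constructed a family of such measures and suggested that this could make consensus easier to compute. How much easier? A set of $n$ elements has $2^{\Theta(n\log n)}$ partitions. In this paper, we prove that submodularity lowers the cost of consensus to a single exponential, and no further. For every measure in that family, given by an oracle, an exact median can be found deterministically in $2^{n+O(k\log^4 n)}$ steps whenever some median has at most $k$ clusters. The base 2 is optimal, even for randomized algorithms, two input partitions and $k=2$. We also prove that an arbitrary submodular function on the lattice of partitions can be minimized in $4^{n+o(n)}$ steps, with no restriction on the number of clusters, up to an error of $2^{-n/\log n}$ times its range. The latter algorithm is exact for integer-valued functions whose range is less than $2^{n/\log n}$.**

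***Index Terms*—Consensus Clustering; Median Partition; Submodularity; Lattice of Partitions; Exponential Algorithms**

## I. Introduction

Different clustering methods seldom agree on the same data. A classical way of reconciling them is to choose a measure $D$ for comparing partitions and to return a *median*, that is, a partition whose total dissimilarity to the given ones is least [1]. The main obstacle is computational. For the Mirkin metric, for instance, the problem is NP-hard [2].

Correa-Morris [3] brought submodularity into this discussion. He proved that no Shortest Path Length metric is submodular in its arguments, and constructed measures

$$D_{\omega\omega'}(P,Q)=\omega(P\wedge Q)-\omega'(P\vee Q)$$

that do have this property, at the price of a nonzero self-distance. As a potential application he proposed consensus functions, pointing to the polynomial algorithms for minimizing submodular set functions [4], [5].

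Those algorithms work on distributive lattices. They have been extended to products of certain other lattices [6], [7], and recently Mizutani [8] treated all products of modular lattices, in time polynomial in the total size of the factors. The lattice of partitions, however, is neither modular (for $n\ge4$) nor a product of smaller lattices. Other methods apply when the objective is a sum of costs of individual clusters. Such a sum can be minimized in polynomial time if the cost is a submodular set function [9], and in $2^nn^{O(1)}$ time if the costs are polynomially bounded integers [10]. A consensus function of $D_{\omega\omega'}$ need not be of this form, because the join makes the clusters interact.

We therefore ask: How much does submodularity reduce the cost of finding a median partition? We know of no earlier general bound better than enumeration, which examines $2^{\Theta(n\log n)}$ partitions, or at least $k^n/k!$ if the median is known to have at most $k$ clusters.

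In this paper, we first prove that $\Omega(2^n)$ evaluations can be necessary for the measures $D_{\omega\omega'}$, already when the median has two clusters (Theorem 1). We then prove that $2^{n+o(n)}$ steps suffice for all these measures as long as some median has $o(n/\log^4n)$ clusters (Theorem 2). Finally, we give a $4^{n+o(n)}$ algorithm for arbitrary submodular functions on the lattice of partitions (Theorem 3). It covers every measure that is submodular in each argument, and any number of clusters.

## II. Submodular Functions on the Lattice of Partitions

Let $X$ have $n\ge2$ elements, and let $\mathbb P_X$ be its lattice of partitions. We write $P\preceq Q$ if $P$ refines $Q$, and $|P|$ for the number of clusters of $P$. The finest and coarsest partitions are $m_X$ and $g_X$. A *link* is either $m_X$ or a partition whose only nonsingleton cluster has two elements. There are at most $n^2$ links, and every partition is the join of the links that refine it. Logarithms are in base 2.

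A function $f$ on a lattice is *submodular* if

$$f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)$$

for all $x,y$, and *supermodular* if $-f$ is submodular. The minimizers of a submodular function are closed under meet and join. An *$\varepsilon$-minimizer* is an element $x$ with $f(x)\le\min f+\varepsilon$. The words increasing and decreasing are used in the weak sense.

We need three standard examples.

1) The rank $r(P)=n-|P|$ is increasing and submodular.

2) Shannon entropy $H(P)=\sum_{B\in P}\frac{|B|}{n}\log\frac n{|B|}$ is decreasing and submodular.

3) For a partition $Z$, let $\chi_Z(P)$ be $0$ if $Z\preceq P$ and $1$ otherwise. This function is decreasing and submodular. Hence so is the number $\sigma(P)$ of pairs separated by $P$, which is the sum of $\chi_e(P)$ over all links $e$.

If $\rho$ is increasing and submodular, then for $A\preceq A'$ and any $Q$,

$$\rho(A'\vee Q)-\rho(A')\le\rho(A\vee Q)-\rho(A).\tag{1}$$

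This follows by applying submodularity to $A\vee Q$ and $A'$, whose meet is refined by $A$.

## III. Consensus Functions

Call a pair of functions $\omega,\omega':\mathbb P_X\to\mathbb R$ *admissible* if it meets the hypotheses of [3, Theorem 3]: both are decreasing, $\omega$ is submodular, $\omega'$ is supermodular, and $\omega(P)\ge\omega'(P')$ whenever $P\preceq P'$. The *consensus function* of an ensemble $Q_1,\dots,Q_N$ is

$$F(P)=\sum_{i=1}^N D_{\omega\omega'}(P,Q_i),$$

and its minimizers are the medians. The next fact is contained in the proof of that theorem.

**Proposition 1:** $F=\varphi+\rho$, where

$$\varphi(P)=\sum_i\omega(P\wedge Q_i),\qquad \rho(P)=-\sum_i\omega'(P\vee Q_i).$$

Both $\varphi$ and $\rho$ are submodular, $\varphi$ is decreasing, and $\rho$ is increasing.

*Proof.* Monotonicity is clear. Since $(P\wedge Q)\vee(P'\wedge Q)\preceq(P\vee P')\wedge Q$ and $\omega$ is decreasing and submodular,

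$$\omega(P\wedge Q)+\omega(P'\wedge Q)\ge\omega(P\wedge P'\wedge Q)+\omega((P\vee P')\wedge Q).$$

Summing over the ensemble shows that $\varphi$ is submodular. The argument for $\rho$ is dual. □

Functions are given by evaluation oracles. A *step* is an evaluation, an arithmetic operation or comparison of reals, or an elementary operation on discrete data. Upper bounds count an evaluation of $F$, $\varphi$ or $\rho$ as one step. They should be multiplied by $O(N)$ to count evaluations of $\omega$ and $\omega'$.

## IV. What Submodularity Cannot Provide

For the ensemble $\{m_X,g_X\}$, the consensus function is

$$F(P)=\omega(P)-\omega'(P)+\text{constant}=D_{\omega\omega'}(P,P)+\text{constant}.\tag{2}$$

Its medians are thus the partitions of least self-distance. Finding them is already hard.

**Theorem 1:** Consider a randomized algorithm that seeks a median of $\{m_X,g_X\}$ using at most $q$ evaluations of $\omega$ and $\omega'$.

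(i) There is an admissible pair, with integer values of size $O(n^3)$, for which the median is unique, has two clusters, and is found with probability at most $(q+1)/(2^{n-1}-1)$.

(ii) For large even $n$, there is an admissible pair with $\omega=H$ for which a median is found with probability at most $(q+1)2^{-\Omega(n/\log^2n)}$.

In both cases $\omega$ and $\omega'$ are strictly decreasing.

*Proof.* In each case we give a random admissible pair and a fixed reference pair. Call a partition *exceptional* if the two pairs differ at it. We show that every median is exceptional, and that each fixed partition is exceptional with probability at most some $p$.

This suffices. Fix the coins of the algorithm and run it on the reference pair. It can succeed on the random pair only if one of the at most $q$ queries of this run, or its output, is exceptional. That event has probability at most $(q+1)p$, and averaging over the coins gives the result for some pair. Below we omit the constant in (2).

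(i) Choose $Z$ uniformly among the $2^{n-1}-1$ partitions with two clusters, and put

$$\omega=\sigma+n^3\chi_Z,\qquad\omega'=-n^2r.$$

This pair is admissible. We have $F(Z)=\sigma(Z)+n^2(n-2)<n^2(n-1)=F(g_X)$, and $F(P)\ge n^3$ for every other $P$. So $Z$ is the only median. In the reference pair replace $\chi_Z$ by $\chi_{g_X}$. Then $Z$ is also the only exceptional partition.

(ii) Put $t=\lfloor n/(50\log n)\rfloor$ and $s=\lfloor t/(2\log n)\rfloor$. Choose a uniformly random partition $K$ into pairs, and define

$$\rho_0(P)=\min\{r(P),t\},\qquad\rho_K(P)=\min\{r(P),\ s+r(P\vee K)-r(K),\ t\}.$$

These functions are increasing. To see that they are submodular, we use an observation of Lovász [11]: if $u,v$ are submodular and $u-v$ is increasing, then $\min\{u,v\}$ is submodular. Indeed, the only nontrivial case follows from

$$u(P)+v(Q)=v(P)+v(Q)+(u-v)(P)\ge u(P\wedge Q)+v(P\vee Q).$$

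By (1), the observation applies to the first two terms of $\rho_K$. It then applies to truncation at $t$.

Take $\omega=H$ and $\omega'=-\frac{\log n}{t}(\rho_K+r/n)$, with $\rho_0$ in place of $\rho_K$ for the reference pair.

The function $tH/\log n+\rho_0$ is submodular and invariant under permutations of $X$. Its finest minimizer is therefore invariant, so it is $m_X$ or $g_X$. At both the value is $t$. Thus $tF(P)/\log n\ge t$ at every nonexceptional $P$. On the other hand, $H(K)=\log n-1$ gives

$$\frac{t}{\log n}F(K)\le t-\frac t{\log n}+s+\frac12<t$$

for large $n$. Hence every median is exceptional.

Now fix $P$, and fix $P'\preceq P$ with $r(P')=\rho_0(P)$. The union $W$ of the nonsingleton clusters of $P'$ has at most $2t$ elements. If $P$ is exceptional, then

$$r(P'\vee K)<r(P')+r(K)-s.$$

Add to $P'$, one at a time, the pairs of $K$ not contained in $W$. Each raises the rank by one. So at least $j=s+1$ pairs of $K$ lie in $W$. Any $j$ prescribed disjoint pairs belong to $K$ with probability at most $(2/n)^j$. Consequently, $P$ is exceptional with probability at most

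$$\binom{2t^2}{j}\Big(\frac2n\Big)^j\le\Big(\frac{4\mathrm et^2}{jn}\Big)^j\le\Big(\frac{8\mathrm e\,t\log n}{n}\Big)^j\le2^{-j}.$$

Since $j=\Omega(n/\log^2n)$, this proves (ii). □

The difficulty in (i) is not confined to oracles. If $Z$ is specified as the unique solution of a Boolean circuit with $n-1$ inputs, then $\omega$ is computable in polynomial time, and finding the median means finding that solution.

## V. An Algorithm with the Optimal Base

Theorem 1 hides a median among the partitions with two clusters. One might expect that a median with $k$ clusters could likewise be hidden among roughly $k^n$ candidates. In this section we prove that it cannot.

**Theorem 2:** Let $\varphi,\rho:\mathbb P_X\to\mathbb R$ be submodular, with $\varphi$ decreasing and $\rho$ increasing. Given an integer $k\ge1$, a deterministic algorithm runs in $2^{n+O(k\log^4n)}$ steps and returns a minimizer of $F=\varphi+\rho$, provided that some minimizer has at most $k$ clusters.

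The algorithm encloses a minimizer between two partitions $L$ and $U$. It coarsens $L$ by branching, and pays for the branches with the reduction in $|L|$, an accounting reminiscent of Karger and Stein [12]. It refines $U$ from a short list of links with large increments of $\rho$. Short lists of this kind are used for submodular set functions in [13].

A *state* is a triple $L\preceq Y\preceq U$, initially $(m_X,g_X,g_X)$. The clusters of $L$ are called *cells*. A cell is *active* if its cluster in $Y$ contains another cell, and $s$ denotes the number of active cells. For $P\succeq L$ put

$$d(P)=\sum_{B\in P}b(B)\log b(B),$$

where $b(B)$ is the number of cells in $B$. Then $s\le d(Y)\le s\log n$, and $s=0$ exactly when $Y=L$. For a link $e$, write $\partial(e\mid A)=\rho(A\vee e)-\rho(A)$.

There are three moves. A branch is discarded if the requested move is unavailable.

* **Split** (for $s>0$). Among the partitions $C\succeq L$ with $|C|\le2$ and $d(Y\wedge C)\le d(Y)-s/16$, choose one minimizing $\varphi(Y\wedge C)$. Replace $Y$ by $Y\wedge C$.

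* **Merge** (for $s>0$). Branch over all sets $R$ of at most $s/16$ active cells. Within each cluster of $Y$, unite all the cells outside $R$. The resulting partition replaces $L$.

* **Refine**$(e_1,\dots,e_t)$, where the $e_i$ are links. Put $A=L\vee e_1\vee\dots\vee e_{t-1}$. Replace both $Y$ and $U$ by the join of all links $e\preceq U$ with $\partial(e\mid A)\le\partial(e_t\mid A)$.

Each move yields a state. For Refine this holds because the links that refine $L$ have increment zero.

Fix a minimizer $K$ with $|K|\le k$, and call a state *good* if $L\preceq K\preceq U$. In a good state put $\Delta=\rho(U)-\rho(K)$. Since $F(K)\le F(U)$,

$$0\le\varphi(K)-\varphi(U)\le\Delta.\tag{3}$$

In particular, $U$ is a minimizer if $\Delta=0$. Finally, set

$$\lambda=\lceil\log n\rceil,\qquad\mu=32\lambda^2,\qquad\gamma=2\lambda\mu.$$

**Proposition 2:** From a good state with $Y=U$, some branch of some sequence of Merges and at most $\mu$ Splits reaches a good state with the same $U$ and

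$$\rho(K)-\rho(L)\le\mu\Delta.\tag{4}$$

*Proof.* Suppose that the current state is good and $s>0$. In each cluster of $Y$ select a cluster of $Y\wedge K$ with the most cells. Let $R$ consist of the cells outside the selected clusters. All of them are active.

If $|R|\le s/16$, apply Merge and follow the branch $R$. The state remains good and $d(Y)$ does not increase.

Suppose instead that $|R|>s/16$. Color the clusters of $K$ independently and uniformly with two colors, obtaining a partition $C\succeq K$. Consider a cluster of $Y$ with $b$ cells, which $K$ divides into groups of $b_1\ge b_2\ge\cdots$ cells. Let $x$ of its cells receive the first color. Its contribution to $d(Y)-d(Y\wedge C)$ is $b\,h(x/b)$, where $h$ is binary entropy. By the standard inequality $h(p)\ge4p(1-p)$, the expected contribution is at least

$$\frac4b\,\mathbb E[x(b-x)]=\frac1b\Big(b^2-\sum_ib_i^2\Big)\ge b-b_1.$$

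These lower bounds add up to $|R|$. Hence some $C\succeq K$ is eligible in Split, and we apply that move. It may choose a different partition, but its result $Y'$ satisfies

$$\varphi(Y')\le\varphi(Y\wedge C)\le\varphi(Y\wedge K)\le\varphi(Y)+\varphi(K)-\varphi(Y\vee K)\le\varphi(Y)+\Delta.\tag{5}$$

The last inequality uses $Y\vee K\preceq U$ and (3).

Repeat while $s>0$. Every Merge reduces $|L|$, and every Split multiplies $d(Y)$ by at most $1-1/(16\lambda)$. Initially $d(Y)\le n^2$, so $\mu$ Splits would give $s\le d(Y)\le n^2\exp(-2\lambda)<1$. The process therefore reaches $Y=L$ with at most $\mu$ Splits.

By (5), we then have $\varphi(L)\le\varphi(U)+\mu\Delta$. As $F(K)\le F(L)$,

$$\rho(K)-\rho(L)\le\varphi(L)-\varphi(K)\le\varphi(L)-\varphi(U)\le\mu\Delta.\qquad\square$$

Inequality (4) says that the growth of $\rho$ from $L$ to $K$ is within a polylogarithmic factor of its growth from $K$ to $U$. This allows a few links to reveal new clusters.

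**Proposition 3:** Suppose that a good state satisfies (4) and $\Delta>0$. Then, for some $i\ge1$, a Refine move with $i\gamma$ links leads to a good state and increases $|U|$ by at least $i$.

*Proof.* Put $A_0=L$. For $t\ge1$, choose a link $e_t\preceq K$ maximizing $\partial(e_t\mid A_{t-1})$. Call the maximum $\tau_t$, and put $A_t=A_{t-1}\vee e_t$. By (1), $\tau_1\ge\tau_2\ge\cdots$. Therefore

$$t\tau_t\le\rho(A_t)-\rho(L)\le\rho(K)-\rho(L)\le\mu\Delta.\tag{6}$$

Let $U_t$ be the result of Refine$(e_1,\dots,e_t)$. Every link that refines $K$ occurs in the join defining $U_t$. Thus $K\preceq U_t\preceq U$, and the new state is good.

Put $j=|K|-|U|\ge1$. Suppose, for a contradiction, that $|U_{i\gamma}|<|U|+i$ for all $1\le i\le j$. We construct partitions

$$K=P_j\prec P_{j-1}\prec\dots\prec P_0=U,\qquad|P_i|=|U|+i.$$

Given $P_i$, we have $U_{i\gamma}\not\preceq P_i$, because $U_{i\gamma}$ has fewer clusters. So some link $e$ in the join defining $U_{i\gamma}$ does not refine $P_i$. Put $P_{i-1}=P_i\vee e$. This partition refines $U$ and has one cluster fewer than $P_i$. Since $A_{i\gamma-1}\preceq K\preceq P_i$, (1) and (6) give

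$$\rho(P_{i-1})-\rho(P_i)\le\partial(e\mid A_{i\gamma-1})\le\tau_{i\gamma}\le\frac{\Delta}{2\lambda i}.$$

Summing over $i$ yields

$$\Delta\le\frac\Delta{2\lambda}\sum_{i=1}^j\frac1i\le\frac{1+\ln n}{2\lambda}\,\Delta<\Delta,$$

a contradiction. □

*Proof of Theorem 2.* Alternate Propositions 2 and 3 until $\Delta=0$. Throughout, $|U|\le|K|\le k$. So some branch reaches a state in which $U$ is a minimizer, using at most $k\mu$ Splits, at most $k$ Refines with at most $k\gamma$ links in total, and fewer than $n$ Merges.

Call any sequence of moves within these limits a *schedule*. A schedule specifies the links in its Refine moves, but not the sets $R$ in its Merge moves. The algorithm executes every schedule along all its branches, and returns the partition $U$ of least $F$-value that it encounters. It is correct by the preceding paragraph.

To count schedules, write each as a word, representing a Refine by its links followed by an end mark. At most $k(\mu+\gamma+1)=O(k\log^3n)$ letters differ from Merge, and each has at most $n^2+2$ possible values. Before each of these letters, and after the last, there are fewer than $n$ Merges. Hence there are $2^{O(k\log^4n)}$ schedules.

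It remains to bound the cost of one schedule. Give a state the weight $2^{|L|}$. Split and Refine preserve this weight. In a Merge, at most $s/2$ clusters of $Y$ contain active cells. Every branch therefore reduces $|L|$ by at least

$$s-\frac s{16}-\frac s2=\frac{7s}{16}.$$

The number of branches is at most $2^{h(1/16)s}\le2^{7s/16}$, since $h(1/16)<0.34$. So Merge does not increase the total weight either.

At each position of the schedule, the total weight of all current states is thus at most $2^n$. A move from one state costs $2^{|L|}n^{O(1)}$ steps. Each schedule therefore costs $2^nn^{O(1)}$ steps, which completes the proof. □

Proposition 1 and Theorems 1 and 2 give the following.

**Corollary 1:** Let $2\le k=o(n/\log^4n)$. For the measures $D_{\omega\omega'}$ and ensembles of size $2^{o(n)}$ that have a median with at most $k$ clusters, the worst-case complexity of finding a median is $2^{n+o(n)}$. This holds for evaluations and for steps, and for deterministic and bounded-error randomized algorithms.

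## VI. Arbitrary Submodular Measures

We now drop both the bound on the number of clusters and the decomposition $F=\varphi+\rho$. We cover $\mathbb P_X$ by about $2^n$ sublattices, each a product of two partition lattices of half the size. Minimizing over one factor inside a minimization over the other would multiply their costs, and this leads back to $2^{\Theta(n\log n)}$. The next proposition lets us add the costs instead, up to a polynomial factor.

Its construction adapts spatial coupling from coding theory [14], [15], where local updates on a long array of coupled copies of a system detect the global minimum of its potential. Inequalities (8) and (9) below are the lattice form of Edmonds' greedy bound; compare [8, Lemma 3.1].

**Proposition 4:** Let $\mathcal L_1,\mathcal L_2$ be finite lattices such that every chain in $\mathcal L_1\times\mathcal L_2$ has at most $\ell\ge1$ strict steps. Let $f:\mathcal L_1\times\mathcal L_2\to[0,1]$ be submodular, let $0<\varepsilon\le1$, and put $w=\lceil8\ell/\varepsilon\rceil$.

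Then an $\varepsilon$-minimizer of $f$ can be found with $w^{O(1)}$ steps, lattice operations and subroutine calls. Each call asks for a $(1/w)$-minimizer of a submodular function from one factor to $[0,1]$, and that function can be evaluated by $w$ evaluations of $f$.

*Proof.* Put $T=(\ell+1)w$. We maintain increasing sequences $(a_i)_{i\in\mathbb Z}$ in $\mathcal L_1$ and $(b_j)_{j\in\mathbb Z}$ in $\mathcal L_2$. Terms of index at most $0$ are fixed at the least element, and terms of index greater than $T$ at the greatest. The other terms are *free*, and start at the least element. Define

$$E=\frac1w\sum_{i=1-w}^{T}\ \sum_{u=0}^{w-1}f(a_i,b_{i+u}),\qquad\text{so that }0\le E\le T+w.$$

The part of $E$ involving a free term $a_i$ is $\alpha_i(a_i)$, and the part involving a free term $b_j$ is $\beta_j(b_j)$, where

$$\alpha_i(x)=\frac1w\sum_{u=0}^{w-1}f(x,b_{i+u}),\qquad\beta_j(y)=\frac1w\sum_{u=0}^{w-1}f(a_{j-u},y).$$

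These functions are submodular and take values in $[0,1]$.

*The procedure.* In each round, call the subroutine on $\alpha_i$ and $\beta_j$ for all $1\le i,j\le T$. If some answer improves on the corresponding current term by at least $1/w$, replace that one term. This lowers $E$ by at least $1/w$. Otherwise stop.

After a replacement, say in $(a_i)$, we restore monotonicity. For $1\le i<T$, replacing $(a_i,a_{i+1})$ by $(a_i\wedge a_{i+1},a_i\vee a_{i+1})$ does not increase $E$. Indeed, $(b_j)$ is increasing, so for each $u$,

$$f(a_i,b_{i+u})+f(a_{i+1},b_{i+1+u})\ge f(a_i\wedge a_{i+1},b_{i+u})+f(a_i\vee a_{i+1},b_{i+1+u}).$$

Doing this for $i=T-1,\dots,1$ makes $a_1$ the meet of all the free terms. Repeating on $a_2,\dots,a_T$, and so on, makes the sequence increasing within $T^2$ operations. The same applies to $(b_j)$.

The procedure stops within $(T+w)w+1$ rounds, which gives the stated cost. At that point

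$$\alpha_i(a_i)\le\min\alpha_i+\frac2w,\qquad\beta_j(b_j)\le\min\beta_j+\frac2w\qquad(1\le i,j\le T).\tag{7}$$

The sequence $(b_j)$ changes at most $\ell$ times. So it is constant on some interval $\{z,\dots,z+w-1\}\subseteq\{1,\dots,T\}$. We return $c=(a_z,b_z)$.

*Correctness.* For $x\preceq y$ and any $v$ in the product, submodularity gives

$$f(v\wedge y)-f(v\wedge x)\ge f((v\wedge y)\vee x)-f(x),\tag{8}$$

$$f(v\vee x)-f(v\vee y)\ge f((v\vee x)\wedge y)-f(y).\tag{9}$$

Let $v=(v_1,v_2)$ minimize $f$. For each $0\le u<w$ we have $c=(a_z,b_{z+u})$. Go from $c$ to the greatest element by the steps

$$(a_i,b_{i+u})\to(a_{i+1},b_{i+u})\to(a_{i+1},b_{i+u+1}),\qquad i=z,\dots,T.$$

The strict changes along this path are the changes $a_i\to a_{i+1}$ with $z\le i\le T$ and the changes $b_j\to b_{j+1}$ with $z+w-1\le j\le T$. By the choice of $z$, they are the same for all $u$. There are at most $\ell$ of them.

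Sum (8) along the path and average over $u$. The left side becomes $f(v)-f(v\wedge c)$. On the right, a step that changes nothing contributes zero. A change $a_i\to a_{i+1}$ contributes

$$\alpha_i((v_1\wedge a_{i+1})\vee a_i)-\alpha_i(a_i)\ge-\frac2w$$

by (7). A change $b_j\to b_{j+1}$ contributes

$$\frac1w\sum_{u=0}^{w-1}\big[f(a_{j-u+1},b')-f(a_{j-u+1},b_j)\big],\qquad b'=(v_2\wedge b_{j+1})\vee b_j.$$

Shifting the window by one place changes each of these two averages by at most $1/w$. The contribution is therefore at least $\beta_j(b')-\beta_j(b_j)-2/w\ge-4/w$. Hence

$$f(v)-f(v\wedge c)\ge-\frac{4\ell}w.\tag{10}$$

Next go from $c$ to the least element by the steps

$$(a_i,b_{i+u})\to(a_{i-1},b_{i+u})\to(a_{i-1},b_{i+u-1}),\qquad i=z,z-1,\dots$$

The strict changes $a_i\to a_{i-1}$ and $b_j\to b_{j-1}$ have $1\le i,j\le z$, and again do not depend on $u$. Sum (9), with $v\wedge c$ in place of $v$, and average over $u$. The left side becomes $f(v\wedge c)-f(c)$.

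A change of $a_i$ contributes $\alpha_i(a'')-\alpha_i(a_i)\ge-2/w$ for some $a''$. A change of $b_j$ contributes the average of $f(a_{j-u-1},b'')-f(a_{j-u-1},b_j)$ for some $b''$ independent of $u$. As before, this is at least $-4/w$. Thus

$$f(v\wedge c)-f(c)\ge-\frac{4\ell}w.\tag{11}$$

Adding (10) and (11) gives $f(c)\le f(v)+8\ell/w\le f(v)+\varepsilon$. □

**Theorem 3:** Let $f:\mathbb P_X\to[0,1]$ be submodular and let $0<\varepsilon\le1/2$. An $\varepsilon$-minimizer of $f$ can be found deterministically in

$$4^n\cdot2^{O(n/\log n)}\cdot(1/\varepsilon)^{O(\log\log n)}$$

steps.

*Proof.* Let $W\subseteq X$ have $p+1$ elements. A *halving* of $W$ is a pair $(W_1,W_2)$ with

$$W_1\cup W_2=W,\qquad W_1\cap W_2=\{x_0\},\qquad|W_1|=\lceil p/2\rceil+1$$

for some $x_0$. There are at most $(p+1)2^p$ halvings.

Given $P_1\in\mathbb P_{W_1}$ and $P_2\in\mathbb P_{W_2}$, form a partition of $W$ by uniting their two clusters that contain $x_0$. Two elements of $W_i$ are then together exactly when they are together in $P_i$. Elements $x\in W_1$ and $y\in W_2$ are together exactly when $x$ is with $x_0$ in $P_1$ and $y$ is with $x_0$ in $P_2$. This description shows that the construction is injective and preserves meets. It preserves joins because the resulting equivalence relation is generated by those of $P_1$ and $P_2$. Each halving therefore embeds $\mathbb P_{W_1}\times\mathbb P_{W_2}$ as a sublattice of $\mathbb P_W$.

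These sublattices cover $\mathbb P_W$. Indeed, given a partition, list $W$ cluster by cluster. Let $W_1$ be the first $\lceil p/2\rceil+1$ elements, with $x_0$ the last of them. Let $W_2$ consist of $x_0$ and the remaining elements. Only the cluster of $x_0$ meets both sets.

To find an $\varepsilon$-minimizer on $\mathbb P_W$, apply Proposition 4 with $\ell=n$ to every halving and keep the best answer. Answer the subroutine calls recursively with accuracy $\varepsilon/(9n)$, which is at most $1/w$. At depth $\delta=\lceil2\log\log n\rceil$, use enumeration.

At depth $j$ the size parameter satisfies $p\le n/2^j+1$, and the accuracy is $\varepsilon/(9n)^j$. Passing from depth $j$ to depth $j+1$ multiplies the cost by at most

$$2^{n/2^j+1}\big((9n)^{j+1}/\varepsilon\big)^{O(1)}.$$

This includes the factor $w$ needed to evaluate the averaged functions. The product over $0\le j<\delta$ is at most $4^n\,n^{O(\delta^2)}(1/\varepsilon)^{O(\delta)}$.

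At depth $\delta$ the ground set has at most $n/\log^2n+2$ elements, so enumeration takes $2^{O(n/\log n)}$ steps. Since $n^{O(\delta^2)}=2^{O(n/\log n)}$, the bound follows. □

**Corollary 2:** Let $D$ be any measure that is submodular in each of its arguments, and let a consensus function of $D$ take values in a known interval of length $M$. In $4^{n+o(n)}$ steps one can find a partition whose value is within $2^{-n/\log n}M$ of the minimum. If the values are integers and $\log M=o(n/\log\log n)$, one can find an exact median in $4^{n+o(n)}$ steps.

*Proof.* The consensus function is a sum of submodular functions. Rescale it to $[0,1]$ and apply Theorem 3, with $\varepsilon=2^{-n/\log n}$ or with $\varepsilon=1/(M+2)$. □

The instances in Theorem 1(i) have integer values of size $O(n^3)$. Thus minimizing a submodular function with polynomially bounded integer values on $\mathbb P_X$ has worst-case complexity $2^{\Theta(n)}$.

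## VII. Conclusions

We asked how much submodularity reduces the cost of a median partition. It does not give a polynomial algorithm for the whole family $D_{\omega\omega'}$, even when $\omega$ is fixed to be Shannon entropy. It does reduce the cost from $2^{\Theta(n\log n)}$ to $2^{\Theta(n)}$. For that family, and medians with $o(n/\log^4n)$ clusters, the complexity is exactly $2^{n+o(n)}$, with no restriction on the real values of the measure.

Two points are not settled here. For arbitrary submodular functions, or for medians with nearly linearly many clusters, we only place the optimal base between 2 and 4. Also, the bound in Theorem 3 depends on the required precision, and we do not know whether $2^{O(n)}$ steps suffice to minimize every real-valued submodular function on $\mathbb P_X$ exactly. Our lower bounds concern the family as a whole and do not exclude faster algorithms for particular measures.
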